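# Acceleration of Vector Sequences without a Spectral Gap: Error Rates for MMPE and TEA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Sidi, Ford, and Smith for the modified minimal polynomial extrapolation (MMPE) and the topological epsilon algorithm (TEA) require a gap $|\lambda_k|>|\lambda_{k+1}|$. Both methods are analyzed here without this gap, for a class of sequences that allows Jordan blocks and nonintegral powers of the index. When the leading coefficient vectors are linearly independent, we determine the smallest order of error attainable by affine combinations of $k+1$ consecutive terms. For almost all functionals both methods attain this order to within a factor $n^{1+\epsilon}$ (real parameters) or $n^{1/2+\epsilon}$ (complex parameters), and the exponents $1$ and $1/2$ are best possible. For matrix iterations with algebraic data in which no quotient of distinct nonzero eigenvalues is a root of unity, we obtain the exact exponential rate of MMPE for all algebraic functionals for which the method is defined at arbitrarily large indices. A stability analysis and examples of sharpness are included.

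## 1. Introduction

Let $x_m$ be a sequence in a normed space with

$$x_m\sim s+\sum_i v_i\lambda_i^m,\qquad |\lambda_1|\ge|\lambda_2|\ge\cdots. \tag{1.1}$$

The MMPE [2], [8], [16] uses functionals $Q_1,\dots,Q_k$ to combine $x_n,\dots,x_{n+k}$ into an approximation $s_{n,k}$ to $s$. The main theorem of Sidi, Ford, and Smith [16, Thm. 3.2] assumes that the $v_i$ are linearly independent and that

$$F=\det[Q_h(v_i)]_{h,i=1}^k\ne0,\qquad |\lambda_k|>|\lambda_{k+1}|. \tag{1.2}$$

It concludes that $s_{n,k}-s=O(|\lambda_{k+1}|^n)$ and identifies the leading term. The same paper contains a parallel theorem for Brezinski's TEA [2].

Sidi [9] proved corresponding results for the minimal polynomial and reduced rank extrapolations (MPE and RRE). Sidi and Bridger [15] extended all of these to defective iteration matrices, with $k$ still placed at a gap between two moduli. The remaining values of $k$ give the *intermediate rows* of the extrapolation table. For MPE and RRE, applied to linear iterations in inner product spaces, these rows were treated by Sidi [11]; see also [14]. We know of no corresponding theory for MMPE and TEA, whose denominators can oscillate and become arbitrarily small.

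There is also closely related scalar work. Garibotti and Grinstein [6] found that each column of the Shanks transformation gains a factor $n^{-2}$ on sequences that behave like $\lambda^nn^\alpha$. Sidi [10], [12], [13] analyzed several $\lambda_i$ of equal modulus through an integer programming problem and obtained convergence when its solution is unique. This corresponds to the case $t=k$ below. Adukov [1] described the limit points of the last intermediate Padé row by means of a torus of phases, a device that we also use.

We order the terms of the expansion by new scales: the term $m^{\alpha-l}\lambda^m$ of a series that begins with $m^\alpha\lambda^m$ receives the scale $n^{\alpha-2l}|\lambda|^n$. Let $\tau_1(n),\tau_2(n),\dots$ be these scales in nonincreasing order. For (1.1), $\tau_i(n)=|\lambda_i|^n$. With the leading coefficient vectors linearly independent, we prove the following for every fixed $k$.

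1. No affine combination of $x_n,\dots,x_{n+k}$ has an error of smaller order than $\tau_{k+1}(n)$. The MMPE attains this order for all functionals with $F\ne0$ if and only if $\tau_{k+1}=o(\tau_k)$ (Theorem 3.1).
2. With no separation at all, the error is $O(n^{1+\epsilon}\tau_{k+1}(n))$ for almost all real functionals, and $O(n^{1/2+\epsilon}\tau_{k+1}(n))$ for almost all complex ones (Theorem 3.2). The summability criterion behind these bounds is sharp already for $k=1$.
3. For expansions with polynomial coefficients, both conditions in (1.2) can be dropped, provided that no quotient of distinct $\lambda_i$ is a root of unity and the functionals are independent on the span of the coefficients. The exact exponential rate then holds along a set of $n$ of density one, and along all $n$ for algebraic data (Theorem 3.3).

Section 2 reduces both methods to a bounded linear system. Sections 3 and 4 treat the convergence and stability of MMPE, and §5 treats TEA. The examples of §6 show what cannot be improved. Three auxiliary lemmas are proved in the appendix.

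## 2. The methods and the class of sequences

**2.1. The methods.** Let $B$ be a complex normed space; real spaces are complexified. All functionals are linear and bounded. Put $u_m=\Delta x_m=x_{m+1}-x_m$ and define $U_m\in\mathbb C^k$ by

$$U_m=(Q_h(u_m))_{h=1}^k\quad\text{for MMPE},\qquad U_m=(Q(u_{m+h-1}))_{h=1}^k\quad\text{for TEA}.$$

Both methods are given by

$$s_{n,k}=\sum_{j=0}^k\gamma_jx_{n+j},\qquad \sum_{j=0}^k\gamma_j=1,\qquad \sum_{j=0}^k\gamma_jU_{n+j}=0. \tag{2.1}$$

We say that $s_{n,k}$ *exists* if these equations have a unique solution. Throughout, $k\ge1$ is fixed, $K$ denotes positive constants independent of $n$, and $\asymp$ denotes two-sided bounds by such constants.

**2.2. The sequences.** We assume that

$$x_m\sim s+\sum_i\lambda_i^m\sum_{l=0}^{d_i}y_{il}\,m^{\alpha_i-l},\qquad y_{il}\in B. \tag{2.2}$$

The $\lambda_i$ are distinct, different from $0$ and $1$, and of nonincreasing modulus, with only finitely many of any one modulus. Each $i$ is of one of two types:

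* *polynomial type*: $\alpha_i=d_i\in\{0,1,2,\dots\}$;
* *branch type*: $\alpha_i\in\mathbb R\setminus\{0,1,2,\dots\}$, $d_i=\infty$, and $|\lambda_i|$ is the smallest modulus present.

By (2.2) we mean that, when the monomials $\lambda_i^mm^{\alpha_i-l}$ are arranged by size, the error of each partial sum is $O$ of the first omitted monomial. A finite expansion is to be exact for large $m$. The class (1.1) is the case $\alpha_i=d_i=0$.

Every matrix iteration $x_{m+1}=Ax_m+b$ with $I-A$ nonsingular is of polynomial type. Indeed, let $z_i\ne0$ be the component of $x_0-s$ in the generalized eigenspace of $\lambda_i\ne0$. On that space $A=\lambda_i\exp N_i$ with $N_i$ nilpotent. Hence $y_{il}=N_i^{d_i-l}z_i/(d_i-l)!$, where $d_i$ is the largest integer with $N_i^{d_i}z_i\ne0$. These vectors are linearly independent, and their entries are algebraic if those of $A,b,x_0$ are.

We label the pairs $(i,l)$ by $a=1,2,\dots$ in nonincreasing lexicographic order of $(|\lambda_i|,\alpha_i-2l)$, breaking ties arbitrarily. We assume that there are at least $k+1$ pairs. For $a=(i,l)$ put

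$$\mu_a=\lambda_i,\quad v_a=y_{il},\quad \phi_a(m)=\lambda_i^mm^{\alpha_i-l},\quad \tau_a(n)=|\lambda_i|^nn^{\alpha_i-2l},\quad \omega_a(n)=(\lambda_i/|\lambda_i|)^n.$$

Write $\tau=\tau_{k+1}$, and define $t\le k<q$ by

$$\tau_a=\tau\quad\text{exactly for } t<a\le q.$$

We call these labels *critical*. Their $\mu_a$ are distinct. We have $\tau=o(\tau_a)$ for $a\le t$ and $\tau_a=o(\tau)$ for $a>q$.

Fix $N\ge q$ such that $\phi_a=o(\tau)$ for all $a>N$. Let $\phi(m)=(\phi_a(m))_{a\le N}$, and define $Y:\mathbb C^N\to B$ by $Yc=\sum c_av_a$. From (2.2) and the binomial series,

$$x_m=s+Y\phi(m)+o(\tau(m)),\qquad \phi(m+1)=T\phi(m)+o(\tau(m)), \tag{2.3}$$

where $T_{(i,l),(i,l+h)}=\lambda_i\binom{\alpha_i-l}{h}$ for $h\ge0$ and all other entries of $T$ vanish. The matrix $T$ is upper triangular with diagonal entries $\mu_a$. We write $e_a$ for the unit vectors and identify $\mathbb C^j$ with the $T$-invariant span of $e_1,\dots,e_j$.

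By (2.3),

$$U_m=C\phi(m)+o(\tau(m)), \tag{2.4}$$

where row $h$ of $C$ is $Q_hY(T-I)$ for MMPE and $QY(T-I)T^{h-1}$ for TEA. The column $C_a$ does not depend on the choice of $N\ge a$.

**2.3. Reduction to a bounded system.** Let $\Pi_j$ be the space of polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$. We identify weights with $P(z)=\sum\gamma_jz^j\in\Pi_k$. Put

$$p=k-t,\qquad P_0(z)=\prod_{a\le t}\frac{z-\mu_a}{1-\mu_a}.$$

If $a=(i,l)$ is critical, then $P_0$ vanishes to order exactly $l$ at $\mu_a$. Thus $b_a=(-\mu_a)^lP_0^{(l)}(\mu_a)\ne0$.

Let $\mathcal X=\mathbb C^t\times\Pi_p$, with elements $w=(\eta,R)$, and let $\mathcal X_0$ be its $k$-dimensional subspace $R(1)=0$. For unimodular numbers $\omega=(\omega_a)_{t<a\le q}$, define $Z(\omega):\mathcal X\to\mathbb C^q\subset\mathbb C^N$ by

$$(Z(\omega)w)_a=\eta_a\quad(a\le t),\qquad (Z(\omega)w)_a=\omega_ab_aR(\mu_a)\quad(t<a\le q).$$

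Since $q-t>p$, these maps form a compact family of injections. We write $Z_n=Z(\omega(n))$. In front of $w$, the symbol $o(1)$ stands for a linear map whose norm tends to zero.

**Lemma 2.1.** *For large $n$ there is a linear bijection $w\mapsto P$ of $\mathcal X$ onto $\Pi_k$, independent of the functionals, such that*

$$P(1)=R(1),\qquad P=P_0R+o(1)w,\qquad \sum_{j=0}^k\gamma_j\phi(n+j)=\tau(n)[Z_n+o(1)]w. \tag{2.5}$$

*Proof.* Raising the identity $(n+j)^{-1}=n^{-1}(1-j/(n+j))$ to the power $h$ gives

$$(n+j)^{\alpha-h}=\sum_{l=0}^h\binom hl n^{l-h}\cdot n^{\alpha-2l}(-j)^l(1+j/n)^{\alpha-l}.$$

Hence $\sum_j\gamma_j\phi(n+j)=\Lambda_nc$. Here the only nonzero entries of $\Lambda_n$ are $(\Lambda_n)_{(i,h),(i,l)}=\binom hl n^{l-h}$, $l\le h$, so that $\Lambda_n\to I$. For $a=(i,l)$,

$$c_a=\omega_a(n)\tau_a(n)g_{a,n}(P),\qquad g_{a,n}(P)=\sum_j\gamma_j\mu_a^j(-j)^l(1+j/n)^{\alpha_i-l}.$$

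The functional $g_{a,n}$ tends to $g_a(P)=[(-z\,d/dz)^lP](\mu_a)$. The conditions $g_1(P)=\dots=g_t(P)=0$ say that $P_0$ divides $P$. For critical $a$, Leibniz's rule gives $g_a(P_0R)=b_aR(\mu_a)$.

Because $P_0(1)=1$, we have $\Pi_k=P_0\Pi_p\oplus(z-1)\Pi_{t-1}$. Given $w$, put $P=P_0R+(z-1)H$, and determine $H\in\Pi_{t-1}$ from $c_a=\tau(n)\eta_a$, $a\le t$. These equations read

$$g_{a,n}((z-1)H)=\frac{\tau(n)\eta_a}{\omega_a(n)\tau_a(n)}-g_{a,n}(P_0R),\qquad a\le t.$$

Their matrix tends to a nonsingular limit, and their right side is $o(1)w$. Thus $H=o(1)w$. If $P=0$, then $R=0$ and $\eta=0$, so the map $w\mapsto P$ is bijective.

Finally, $c_a/\tau(n)=\omega_a(n)b_aR(\mu_a)+o(1)w$ for critical $a$, and $c_a/\tau(n)=o(1)w$ for $a>q$. Since $\Lambda_n\to I$, (2.5) follows. □

Combining (2.3)–(2.5), we obtain

$$\sum_j\gamma_j(x_{n+j}-s)=\tau(n)[YZ_n+o(1)]w, \tag{2.6}$$

$$\sum_j\gamma_jU_{n+j}=\tau(n)[CZ_n+o(1)]w. \tag{2.7}$$

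Let $M_n$ be the restriction to $\mathcal X_0$ of the map in brackets in (2.7). Then $s_{n,k}$ exists exactly when $M_n$ is invertible. In that case let $w_n\in\mathcal X$ correspond to its weights. Define

$$\varepsilon_n=\|s_{n,k}-s\|/\tau_{k+1}(n),$$

with $\varepsilon_n=\infty$ if $s_{n,k}$ does not exist.

If $v_1,\dots,v_q$ are linearly independent, the maps $YZ_n$ are uniformly bounded below. Also, the bracket in (2.7) is bounded, and $w_n\in(0,1)+\mathcal X_0$. Therefore, for large $n$,

$$\varepsilon_n\asymp\|w_n\|\le K\|M_n^{-1}\|. \tag{2.8}$$

The estimates (2.6)–(2.8) are uniform over bounded sets of functionals.

## 3. Convergence analysis of MMPE

Let $\mathcal S_j$ be the family of $j$-element sets $S$ with $\{1,\dots,t\}\subset S\subset\{1,\dots,q\}$. Write $S'$ for the set of critical labels in $S$, and $C_S$ for the matrix with columns $C_a$, $a\in S$. The span of the $e_a$, $a\in S$, is $T$-invariant. Hence for MMPE

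$$\det C_S=\det[Q_h(v_a)]_{h\le k,\,a\in S}\prod_{a\in S}(\mu_a-1),\qquad S\in\mathcal S_k. \tag{3.1}$$

We call the functionals *admissible* if $\det C_S\ne0$ for some $S\in\mathcal S_k$. This holds in particular if $F=\det[Q_h(v_a)]_{h,a=1}^k\ne0$. Define

$$V_S(n)=\prod_{\substack{a<a'\\ a,a'\in S'}}(\mu_{a'}-\mu_a)\prod_{a\in S'}b_a\omega_a(n),$$

$$f(n)=\sum_{S\in\mathcal S_k}V_S(n)\det C_S\prod_{a\in S'}(\mu_a-1), \tag{3.2}$$

$$\Gamma(n)=\frac{(-1)^t}{f(n)}\sum_{S\in\mathcal S_{k+1}}V_S(n)\det\begin{bmatrix}v_a\\ C_a\end{bmatrix}_{a\in S}. \tag{3.3}$$

The last determinant is to be expanded along its row of vectors.

**Theorem 3.1.** *Assume (2.2), with $v_1,\dots,v_q$ linearly independent.*

(a) *For all large $n$ and all scalars $\gamma_0,\dots,\gamma_k$ with sum $1$,*

$$\Big\|\sum_j\gamma_jx_{n+j}-s\Big\|\ge K^{-1}\tau_{k+1}(n)\sum_j|\gamma_j|\ge K^{-1}\tau_{k+1}(n).$$

(b) *Let $\delta>0$. As $n\to\infty$ through $\mathcal N_\delta=\{n:|f(n)|\ge\delta\}$, the vector $s_{n,k}$ eventually exists, and*

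$$s_{n,k}-s=\tau_{k+1}(n)[\Gamma(n)+o(1)],\qquad K^{-1}\le\|\Gamma(n)\|\le K/|f(n)|. \tag{3.4}$$

(c) *If $t=k$ and $F\ne0$, then $|f(n)|$ is a positive constant and (3.4) holds through all $n$. If $t<k$, there are functionals with $F\ne0$ and $\limsup\varepsilon_n=\infty$.*

(d) *Let the functionals be admissible, and suppose that no quotient of two distinct critical $\mu_a$ is a root of unity. Then the lower density of $\mathcal N_\delta$ tends to $1$ as $\delta\to0$. For small $\delta$, every block of $L=\binom{q-t}{p}$ consecutive positive integers meets $\mathcal N_\delta$.*

*Proof.* (a) The maps $YZ_n$ are uniformly bounded below, and $\sum|\gamma_j|\le K\|w\|$ by (2.5). Now apply (2.6).

(b) As a basis of $\mathcal X_0$ take the unit vectors of $\mathbb C^t$, followed by the polynomials $(z-1)z^h$, $0\le h<p$. The Cauchy–Binet formula gives

$$\det(CZ_n|_{\mathcal X_0})=f(n).$$

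If $f(n)\ne0$, the equations $CZ_nw=0$, $R(1)=1$ therefore have a unique solution $w_n^*$, and $K^{-1}\le\|w_n^*\|\le K/|f(n)|$. On $\mathcal N_\delta$ the inverses of $CZ_n|_{\mathcal X_0}$ are bounded. Hence $M_n$ is eventually invertible there, and $w_n=w_n^*+o(1)$. By (2.6) it remains to show that $YZ_nw_n^*=\Gamma(n)$.

Place $(0,1)$ in front of the chosen basis to obtain a basis of $\mathcal X$. By Cramer's rule, $f(n)YZ_nw_n^*$ is the determinant of $\left[\begin{smallmatrix}Y\\ C\end{smallmatrix}\right]Z_n$ in this basis. Moving $(0,1)$ past the $t$ unit vectors and applying Cauchy–Binet again gives (3.3).

(c) If $t=k$, the sum (3.2) consists of the single term $F\prod_{a\le k}(\mu_a-1)$, and (b) applies.

Let $t<k$. By the Hahn–Banach theorem we can take $Q_h(v_a)=\delta_{ha}$ for $a\le q$, except that $Q_k(v_{k+1})=\xi$. Then $F=1$. The sum (3.2) has two terms, one of which is a nonzero multiple of $\xi$, so we can choose $\xi$ with $f(0)=0$.

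The map $CZ_0$ is onto. Indeed, its range contains $C\mathbb C^t$, which contains the columns $C_a$ with $k+1<a\le q$. Since $R$ can take arbitrary values at $\mu_{t+1},\dots,\mu_{k+1}$, the range also contains $C_{t+1},\dots,C_k$. Thus the kernel of $CZ_0$ is a line, and this line lies in $\mathcal X_0$ because $f(0)=0$.

By Dirichlet's approximation theorem, $Z_n\to Z_0$ along some sequence $n\to\infty$. If $\limsup\varepsilon_n$ were finite, (2.7) and (2.8) would give a limit point $w$ of the $w_n$ with $CZ_0w=0$ and $R(1)=1$. This is a contradiction.

(d) We have $f(n)=\sum_Sc_S\zeta_S^n$, where $\zeta_S=\prod_{a\in S'}\omega_a(1)$, and $c_S\ne0$ exactly when $\det C_S\ne0$. Choose a homomorphism $\chi$ from the group generated by the critical $\omega_a(1)$ into $\mathbb R$ whose kernel is the torsion subgroup. By hypothesis the weights $\chi(\omega_a(1))$ are distinct.

Among the sets with $c_S\ne0$, exactly one maximizes $\chi(\zeta_S)$. For suppose that $S_1\ne S_2$ both do, and let $a$ have least weight in their symmetric difference, say $a\in S_1$. By the exchange property of bases, $a$ can be replaced in $S_1$ by an element of $S_2\setminus S_1$, and this increases the total weight.

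Thus $f$ has an isolated base in the sense of the appendix, and Lemma A.1 gives the density assertion. After equal bases are collected, $f$ is a nontrivial combination of $L'\le L$ distinct unimodular exponentials. Inverting their Vandermonde matrix bounds $\max_{0\le h<L'}|f(n+h)|$ from below, independently of $n$. □

*Note.* Under (1.1) and (1.2) we have $t=k$, and (3.4) gives Theorem 3.2 of [16]. If also $q=k+1$, then (3.3) reduces to formula (3.14) there, multiplied by the phase $\omega_{k+1}(n)$.

When $t<k$, the denominator $f(n)$ can be small. The next theorem bounds the resulting loss for all large $n$. Fix functionals $E_1,\dots,E_r$ that have no common nonzero null vector in the span of $v_1,\dots,v_q$, and fix arbitrary functionals $Q_h^0$. Put

$$Q_h=Q_h^0+\sum_{\nu=1}^r\xi_{h\nu}E_\nu,\qquad \xi\in\mathbb K^{kr}. \tag{3.5}$$

Here either $\mathbb K=\mathbb R$ and $\beta=1$, or $\mathbb K=\mathbb C$ and $\beta=2$. In finite dimensions, taking $Q_h^0=0$ and the coordinate functionals for the $E_\nu$ gives all real, or all complex, functionals.

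**Theorem 3.2.** *Assume (2.2), with $v_1,\dots,v_q$ linearly independent. Let $\psi(n)>0$ and $\sum_n\psi(n)^{-\beta}<\infty$. Then, for Lebesgue almost every $\xi$ in (3.5), $s_{n,k}$ exists for all large $n$ and*

$$K^{-1}\tau_{k+1}(n)\le\|s_{n,k}-s\|\le\psi(n)\,\tau_{k+1}(n). \tag{3.6}$$

*In particular one may take $\psi(n)=n^{1/\beta+\epsilon}$ for any $\epsilon>0$.*

*Proof.* The lower bound is Theorem 3.1(a). For the upper bound, fix a compact set $\Omega\subset\mathbb K^{kr}$. The maps

$$M^\omega(\xi)=C(\xi)Z(\omega)|_{\mathcal X_0}$$

are affine in $\xi\in\mathbb C^{kr}$ and form a compact family. The bijection in Lemma 2.1 does not depend on $\xi$. Hence $M_n(\xi)$ is affine too, and the coefficients of $M_n-M^{\omega(n)}$ tend to zero.

We verify the hypotheses of Lemma A.3. The map $J=Y(T-I)Z(\omega)$ embeds $\mathcal X_0$ in the span of $v_1,\dots,v_q$, and $M^\omega(\xi)y=(Q_h(Jy))_h$. For complex $\xi$, the restrictions of the $Q_h$ to that span are arbitrary. Therefore $\det M^\omega\not\equiv0$, and for $y\ne0$ the derivative of $M^\omega(\xi)y$ with respect to $\xi$ alone is onto.

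Lemma A.3 and (2.8) now give, for large $n$,

$$\operatorname{meas}\{\xi\in\Omega:\varepsilon_n>\psi(n)\}\le K\psi(n)^{-\beta}.$$

Apply the Borel–Cantelli lemma and exhaust $\mathbb K^{kr}$ by compact sets. □

Theorem 3.2 does not decide what happens for one prescribed choice of functionals, such as the coordinate functionals used in [16]. We treat this question next. Write $\mathbf Qv=(Q_h(v))_{h=1}^k$.

**Theorem 3.3.** *Let every $i$ in (2.2) be of polynomial type, and suppose that no quotient of distinct $\lambda_i$ is a root of unity. Assume that the vectors $\mathbf Qv_a$, $a\ge1$, span $\mathbb C^k$. Let $\kappa\ge0$ be the largest integer for which $\mathbf Qv_1,\dots,\mathbf Qv_\kappa$ are linearly independent, and put $\rho=|\mu_{\kappa+1}|$. Then there is a set $\mathcal N$ of density one on which $s_{n,k}$ exists and*

$$\limsup_{n\in\mathcal N}\|s_{n,k}-s\|^{1/n}\le\rho. \tag{3.7}$$

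*If the $v_a$ with $|\mu_a|\ge\rho$ are linearly independent, the limit along $\mathcal N$ exists and equals $\rho$. If the numbers $\lambda_i$ and $Q_h(v_a)$ are algebraic, $\mathcal N$ can be taken to contain all large integers.*

*Proof.* Since $T-I$ is triangular and invertible, $C_1,\dots,C_j$ and $\mathbf Qv_1,\dots,\mathbf Qv_j$ have the same span for every $j$. Multiplying $U_m$ by a fixed invertible matrix does not change (2.1). We may therefore suppose that $[C_1\ C_2\ \cdots]$ is in row echelon form, with algebraic entries in the algebraic case. Its pivots $a_1<\dots<a_k$ include $1,\dots,\kappa$ but not $\kappa+1$.

Put $\rho_h=|\mu_{a_h}|$ and $\varrho=\rho_1\cdots\rho_k$. For some $\vartheta<1$, component $h$ of $U_m$ satisfies

$$U_m^h=\Phi_h(m)+O(\vartheta^m\rho_h^m),\qquad \Phi_h=\sum_{|\mu_a|=\rho_h}C_{ha}\phi_a. \tag{3.8}$$

The $\Phi_h$ are linearly independent, because their first labels $a_h$ differ. So are the $\Delta\Phi_h$, because no $\lambda_i$ equals $1$.

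Let $W[\,\cdot\,]$ denote the Casorati determinant defined in the appendix. By (3.8), the determinant of the equations for the weights in (2.1) is

$$D_n=W[\Delta U^1,\dots,\Delta U^k](n)=W[\Delta\Phi_1,\dots,\Delta\Phi_k](n)+O(n^K\vartheta^n\varrho^n).$$

All bases of the main term have modulus $\varrho$. By Lemmas A.1 and A.2, $|D_n|^{1/n}\to\varrho$ along a set $\mathcal N$ of the asserted kind. The cofactors of the row of ones are $O(n^K\varrho^n)$. Hence

$$\sum_j|\gamma_j|=e^{o(n)},\qquad n\in\mathcal N. \tag{3.9}$$

Put $c_a=\sum_j\gamma_j\phi_a(n+j)$. By (2.1), (2.2), and (3.9), the vectors

$$\sum_{|\mu_a|>\rho}c_aC_a\qquad\text{and}\qquad s_{n,k}-s-\sum_{|\mu_a|>\rho}c_av_a$$

both have norm at most $\rho^ne^{o(n)}$. The columns in the first sum are independent, since their labels are at most $\kappa$. So each of these $c_a$ obeys the same bound, and (3.7) follows.

Now suppose that the $v_a$ with $|\mu_a|\ge\rho$ are independent. Choose a functional $Q_0$ equal to $1$ at $v_{\kappa+1}$ and to $0$ at the others. After increasing $\vartheta<1$ if necessary, $Q_0(x_m-s)=\phi_{\kappa+1}(m)+O(\vartheta^m\rho^m)$. Cramer's rule gives

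$$D_n\,Q_0(s_{n,k}-s)=W[\phi_{\kappa+1},\Phi_1,\dots,\Phi_k](n)+O(n^K\vartheta^n\rho^n\varrho^n).$$

The $k+1$ sequences in brackets are independent, since $\kappa+1$ is not a pivot. By Lemmas A.1 and A.2, the $n$th root of the modulus of the right side tends to $\rho\varrho$ along a second set of the asserted kind. On the intersection of the two sets, $|Q_0(s_{n,k}-s)|^{1/n}\to\rho$. □

We record three consequences.

(1) For admissible functionals we have $t\le\kappa\le k$, so that $\rho=|\mu_{k+1}|$. Suppose that a matrix iteration and admissible functionals have rational entries, and that no quotient of distinct nonzero eigenvalues is a root of unity. Then $\|s_{n,k}-s\|^{1/n}\to|\mu_{k+1}|$ through all $n$, with or without a gap. The proof gives no effective bound on when this behavior begins.

(2) For a matrix iteration, the spanning assumption in Theorem 3.3 is necessary for the method to be defined. If it fails, a nontrivial combination of the $Q_h$ annihilates $u_m$ for all large $m$, and $s_{n,k}$ exists for no large $n$.

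(3) In an inner product space, RRE minimizes $\|\sum\gamma_ju_{n+j}\|$ subject to $\sum\gamma_j=1$. This norm equals $\tau(n)\|[Y(T-I)Z_n+o(1)]w\|$. If $v_1,\dots,v_q$ are independent, it is comparable to $\tau(n)\|w\|$, so the minimizing $w$ is bounded. The RRE error therefore has exact order $\tau_{k+1}(n)$, and (3.6) also bounds the loss incurred by using MMPE in its place.

## 4. Stability of MMPE

Let $G_n=\sum_j|\gamma_j|$ for the weights of $s_{n,k}$. Following [16], we call the method asymptotically stable if $G_n$ remains bounded as $n\to\infty$. This computable number also measures the departure from the optimal rate.

**Theorem 4.1.** *Assume (2.2), with $v_1,\dots,v_q$ linearly independent and the functionals admissible. For all large $n$ for which $s_{n,k}$ exists,*

$$\|s_{n,k}-s\|\asymp G_n\,\tau_{k+1}(n). \tag{4.1}$$

*If $t=k$, then $\sum_j\gamma_jz^j\to P_0(z)$ and the method is asymptotically stable.*

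*Proof.* Write $w_n=(\eta,R)$. By (2.7),

$$\sum_{a\le t}\eta_aC_a=O(\|R\|)+o(\|w_n\|).$$

The columns $C_1,\dots,C_t$ are independent, so $\|w_n\|\asymp\|R\|$. Then $P=P_0R+o(1)w_n$ gives $G_n\asymp\|w_n\|$, and (2.8) yields (4.1). If $t=k$, then $R=1$, so $w_n$ is bounded and $P\to P_0$. □

Thus the indices at which the denominator causes a loss can be recognized and avoided without knowing $s$.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.1(d), let $n'$ minimize $G_{n'}$ among the indices $n\le n'<n+L$ for which $s_{n',k}$ exists. For all large $n$ there is such an index, $G_{n'}$ is bounded, and $\|s_{n',k}-s\|\asymp\tau_{k+1}(n)$.*

*Proof.* By Theorem 3.1(b), (d), each such block contains an index $m$ with $\varepsilon_m\le K$. Apply (4.1) first to $m$ and then to $n'$. □

## 5. Convergence and stability of TEA

The TEA has only one free functional, so the analogue of Theorem 3.2 requires a further argument. We say that $Q$ satisfies condition $(\mathrm H_j)$ if $Q(y_{i0})\ne0$ for every $i$ that occurs among the first $j$ pairs. For (1.1), $(\mathrm H_k)$ is condition (5.4) of [16].

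**Theorem 5.1.** *Assume (2.2), and let $s_{n,k}$ and $C$ be those of TEA.*

(a) *Condition $(\mathrm H_k)$ implies admissibility. With this condition in place of $F\ne0$, and their other hypotheses unchanged, Theorem 3.1 (apart from the last sentence of (c)), Theorem 4.1, and Corollary 4.2 hold for TEA.*

(b) *Theorem 3.3 holds for TEA, with $(\mathrm H_k)$ in place of the spanning assumption, $\kappa=k$, and $Q(v_a)$ in place of $Q_h(v_a)$.*

(c) *If $v_1,\dots,v_q$ are linearly independent, the conclusion of Theorem 3.2 holds for TEA with $Q=Q^0+\sum_\nu\xi_\nu E_\nu$, for almost every $\xi\in\mathbb K^r$.*

*Proof.* Put $\sigma=QY(T-I)$, so that the rows of $C$ are $\sigma T^h$, $0\le h<k$. The superdiagonal entries $\lambda_i(\alpha_i-l)$ in block $i$ of $T$ are nonzero. Each block is therefore similar to one Jordan block, with eigenvector $e_{(i,0)}$. Moreover $\sigma e_{(i,0)}=(\lambda_i-1)Q(y_{i0})$. Consequently:

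$$\text{under }(\mathrm H_j),\text{ no nonzero $T$-invariant subspace of }\mathbb C^j\text{ lies in }\ker\sigma. \tag{5.1}$$

Suppose that $(\mathrm H_j)$ holds, that $c$ lies in a $k$-dimensional invariant subspace of $\mathbb C^j$, and that $Cc=0$. The Cayley–Hamilton theorem gives $\sigma T^hc=0$ for all $h\ge0$, and so $c=0$. Thus $(\mathrm H_k)$ makes $C_1,\dots,C_k$ independent, and $(\mathrm H_q)$ makes $\det C_S\ne0$ for every $S\in\mathcal S_k$.

The proofs of the results listed in (a) and (b) use the method only through the expansion of $U_m$ and the ranks of sets of columns of $C$. This proves (a) and (b).

For (c), note that $(\mathrm H_q)$ fails only on a closed null set of parameters. Let $\Omega$ be a compact subset of its complement. As in Theorem 3.2, it suffices to verify the hypotheses of Lemma A.3 for the maps $M^\omega(\xi)=C(\xi)Z(\omega)|_{\mathcal X_0}$.

*The determinant does not vanish identically.* Choose $Q^*$ with $Q^*(y_{i0})=1$ for each $i$ among the first $q$ pairs, and form $\sigma^*$ and $C^*$ from it. By (5.1), the $\sigma^*T^h$ span the dual of $\mathbb C^q$. Hence $\sigma=\sigma^*A(T)$ on $\mathbb C^q$ for some polynomial $A$. Evaluation at the eigenvectors gives $A(\lambda_i)=Q(y_{i0})$. Therefore

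$$\det C_S=\det C_S^*\prod_{(i,l)\in S}Q(y_{i0}),\qquad \det C_S^*\ne0.$$

Different $S\in\mathcal S_k$ give different monomials in the numbers $Q(y_{i0})$, and these numbers are arbitrary for complex $\xi$. By the expansion (3.2), $\det M^\omega\not\equiv0$.

*The derivative is onto.* Let $\xi\in\Omega$, $0\ne y=(\eta,R)\in\mathcal X_0$, $c=Z(\omega)y$, and $Cc=0$. Since $C_1,\dots,C_t$ are independent, $R\ne0$. Suppose that the row $(\ell_0,\dots,\ell_{k-1})$ annihilates the range of the derivative, and put $\ell(z)=\sum\ell_hz^h$. We must show that $\ell=0$.

Varying $\xi$ gives $E_\nu Y(T-I)\ell(T)c=0$ for all $\nu$. This, together with the variation of $y$, yields

$$\ell(T)c=0,\qquad \sigma\ell(T)Z(\omega)\mathcal X_0=0. \tag{5.2}$$

Since $Z(\omega)\mathcal X_0\supset\mathbb C^t$, (5.1) gives $\ell(T)\mathbb C^t=0$. The minimal polynomial of $T$ on $\mathbb C^t$ is a constant multiple of $P_0$. Hence $\ell=P_0\tilde\ell$ with $\deg\tilde\ell<p$.

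For critical $a=(i,l)$, the vector $P_0(T)e_a$ is a nonzero multiple of $e_{(i,0)}$. The first equation in (5.2) therefore says that $\tilde\ell(\mu_a)R(\mu_a)=0$ for every critical $a$. As $R\ne0$ and $R(1)=0$, at most $p-1$ of the $R(\mu_a)$ vanish. So at most $p-1$ of the $\tilde\ell(\mu_a)$ are nonzero.

The second equation in (5.2) gives, with nonzero constants $b_a'$,

$$\sum_{t<a\le q}b_a'\,\tilde\ell(\mu_a)\tilde R(\mu_a)=0\quad\text{for all }\tilde R\in\Pi_p\text{ with }\tilde R(1)=0.$$

Such polynomials take arbitrary values at any $p$ critical points. Hence $\tilde\ell$ vanishes at all $q-t>p$ critical points, and $\ell=0$. □

## 6. Examples

In these examples $k=1$, so MMPE and TEA coincide, and $\gamma_1=-Q(u_n)/Q(\Delta u_n)$. The coefficient vectors are linearly independent, and all calculations are exact.

*Example 1 (a Jordan block).* Let $x_m=s+\lambda^m(my_0+y_1)$, $Q(y_0)=1$, and $Q(y_1)=0$. The scales are $n|\lambda|^n$ and $n^{-1}|\lambda|^n$. Direct calculation gives

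$$s_{n,1}-s=\frac{\lambda^{n+1}}{(\lambda-1)n+2\lambda}\Big(y_1-\frac{\lambda}{\lambda-1}y_0\Big),$$

in agreement with (3.4). The method gains a factor $n^{-2}$, although there is no gap between moduli.

*Example 2 (a conjugate pair).* In $\mathbb R^2$ let $x_m=\lambda^mv+\bar\lambda^m\bar v$, where $\lambda=\frac12e^{i\theta}$ is not real. Let $Q\ne0$ be real, and put $\varphi=\arg[(\lambda-1)^2Q(v)]$. Then

$$-\gamma_1=\operatorname{Re}\frac1{\lambda-1}-\Big(\operatorname{Im}\frac1{\lambda-1}\Big)\tan(n\theta+\varphi).$$

By Theorem 4.1, $\varepsilon_n\asymp|\cos(n\theta+\varphi)|^{-1}$. This has three consequences.

(1) Let $\theta/\pi$ be irrational. By [7, Thm. 440], $n\theta/\pi+\varphi/\pi-\frac12$ is within $3/n$ of an integer for infinitely many $n$. Hence $\limsup\varepsilon_n/n>0$ for *every* real $Q\ne0$, and the exponent $1$ cannot be lowered.

(2) Let $\sum1/\psi(n)=\infty$. We use the doubly metric argument of Diophantine approximation; see [3]. When $(\theta,\varphi)$ is uniformly distributed, the angles $n\theta+\varphi$ are uniform and pairwise independent modulo $2\pi$. Apply the Borel–Cantelli lemma for pairwise independent events to $|\cos(n\theta+\varphi)|<\delta/\psi(n)$, for $\delta=1,\frac12,\frac13,\dots$. It follows that $\limsup\varepsilon_n/\psi(n)=\infty$ for almost every $\theta$ and $Q$. Thus the summability condition in Theorem 3.2 cannot be weakened for $\beta=1$.

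(3) Take $\lambda=(3+4i)/10$, for which $\theta/\pi$ is irrational. By Theorem 3.3, $\|s_{n,1}\|^{1/n}\to\frac12$ whenever $Q(v)$ is nonzero and algebraic. By Baire's theorem, however, there is a dense set of $\varphi$ for which $0<|\cos(n\theta+\varphi)|<e^{-n^2}$ infinitely often. For these functionals $s_{n,1}$ is unbounded. So the assumption of algebraicity cannot be omitted from the last sentence of Theorem 3.3.

*Example 3 (complex functionals).* Let $x_m=\sum_{a=1}^3\lambda_a^mv_a$ with distinct $\lambda_a=\frac12e^{i\theta_a}$. Write $(\lambda_a-1)^2Q(v_a)=r_ae^{i\varphi_a}$ and $z_a=r_ae^{i(n\theta_a+\varphi_a)}$. Then

$$-\gamma_1=\frac{\sum_a z_a/(\lambda_a-1)}{\sum_a z_a}.$$

Suppose that the $r_a$ satisfy the strict triangle inequalities. The denominator vanishes at exactly two values of the pair $(\arg(z_1/z_3),\arg(z_2/z_3))$. The numerator vanishes at no more than one of them, because the two linear forms are independent.

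Let $\sum\psi(n)^{-2}=\infty$; we may assume that $\psi\ge1$. By pairwise independence, for almost all angles $\theta_a,\varphi_a$ and every $\delta>0$, the pair comes within $\delta/\psi(n)$ of each of the two values infinitely often. Then $\limsup\varepsilon_n/\psi(n)=\infty$ by (4.1). By Fubini's theorem, for almost all $(\theta_a)$ this happens for almost every $Q$ in a nonempty open set. The summability condition is therefore sharp for $\beta=2$ as well.

*Example 4 (a root of unity).* Let $x_m=\sum_{a=1}^3\lambda_a^mv_a$ with $(\lambda_a)=(\frac12,-\frac12,\frac18)$, and let $Q(v_a)=(\lambda_a-1)^{-2}$. For odd $n$,

$$Q(\Delta u_n)=8^{-n},\qquad Q(u_n)=-\tfrac43\,2^{-n}-\tfrac87\,8^{-n}.$$

By (4.1), $\|s_{n,1}\|\asymp2^n$ for odd $n$, although $x_m\to0$, the data are rational, and $F\ne0$. Thus the condition on roots of unity cannot be omitted from Theorem 3.1(d) or Theorem 3.3.

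## Appendix

An *exponential polynomial* is a finite sum $\sum_jA_j(n)\zeta_j^n$ with nonzero polynomials $A_j$ and distinct nonzero *bases* $\zeta_j$. We call a base *isolated* if none of its quotients by the other bases is a root of unity.

We use the following consequence of the subspace theorem. It is due to Evertse [4] and to van der Poorten and Schlickewei, and a proof of this form is given in the appendix of [5].

**Growth theorem.** *Let $\Phi$ be an exponential polynomial with algebraic coefficients. Suppose that its bases are algebraic integers, that $\max|\zeta_j|>1$, and that no quotient of distinct bases is a root of unity. Then, for each $\epsilon>0$, we have $|\Phi(n)|\ge(\max|\zeta_j|)^{n(1-\epsilon)}$ for all large $n$.*

**Lemma A.1.** *Let $\Phi$ have an isolated base, and let all its bases have modulus $\varrho$. Then the upper density of $\{n:|\Phi(n)|<\delta\varrho^n\}$ tends to zero with $\delta$. Moreover, $|\Phi(n)|^{1/n}\to\varrho$ along a set of density one, and along all $n$ if the bases and coefficients are algebraic.*

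*Proof.* We may take $\varrho=1$, since $\varrho$ is algebraic when the bases are. Let $h$ be the order of the torsion subgroup of the group generated by the bases. Consider one residue class, and put $\Psi(m)=\Phi(hm+j)$. This exponential polynomial is nonzero, because the isolated base cannot merge with another. Its bases lie in a free abelian subgroup of the unit circle, with free generators $\theta_1,\dots,\theta_d$, say.

Collecting the terms of highest degree $g\ge0$ in $m$, we have

$$\Psi(m)=m^g[A(\theta_1^m,\dots,\theta_d^m)+o(1)],$$

where $A$ is a nonzero Laurent polynomial. By Weyl's theorem the arguments of $A$ are equidistributed on the $d$-torus. So the upper density of $\{m:|\Psi(m)|<\delta\}$ is at most the measure of $\{|A|\le2\delta\}$, which tends to zero with $\delta$. This proves the first assertion. It follows that $1/n\le|\Phi(n)|\le n^K$ on a set of density one.

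In the algebraic case, choose an integer $D\ge2$ such that the bases of $D^m\Psi(m)$ are algebraic integers. The growth theorem gives $|\Psi(m)|\ge D^{-\epsilon m}$ for all large $m$. □

The next lemma is a form of the classical criterion for the Casorati determinant $W[\Phi_1,\dots,\Phi_r](n)=\det[\Phi_h(n+j)]_{1\le h\le r,\ 0\le j<r}$.

**Lemma A.2.** *Let $\Phi_1,\dots,\Phi_r$ be linearly independent exponential polynomials. Suppose that no quotient of two distinct bases occurring among them is a root of unity. Then $W[\Phi_1,\dots,\Phi_r]$ is nonzero and has an isolated base.*

*Proof.* First let $\Phi_h(m)=\zeta_h^mA_h(m)$, where the $\zeta_h$ need not be distinct. We show by induction on $r$ that $\det[\zeta_h^jA_h(z+j)]\not\equiv0$. The case $r=1$ is clear. If the determinant vanished, the induction hypothesis would give rational functions $c_h$ with

$$\zeta_r^jA_r(z+j)=\sum_{h<r}c_h(z)\zeta_h^jA_h(z+j),\qquad 0\le j<r.$$

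By the same hypothesis, the equations with $j\ge1$ determine the $c_h$ uniquely. Replacing $z$ by $z+1$ in those with $j\le r-2$, we obtain $\zeta_rc_h(z+1)=\zeta_hc_h(z)$. Hence either $c_h=0$, or $\zeta_h=\zeta_r$ and $c_h$ is constant. The equation with $j=0$ now contradicts linear independence.

In general, choose a homomorphism $\chi$ from the group generated by the bases into $\mathbb R$ whose kernel is the torsion subgroup. It separates the bases. Order the monomials $m^l\zeta^m$ lexicographically by $(\chi(\zeta),l)$. A change of basis multiplies $W$ by a nonzero constant, so we may assume that the $\Phi_h$ have distinct leading monomials.

Let $\zeta_h^mA_h(m)$ be the part of $\Phi_h$ with largest $\chi$. These parts are linearly independent. By the first case they contribute to $W$ a nonzero polynomial times $(\zeta_1\cdots\zeta_r)^n$. Every other term in the multilinear expansion has a base with smaller $\chi$. Thus $\zeta_1\cdots\zeta_r$ is an isolated base. □

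**Lemma A.3.** *Let $\mathcal F$ be a compact family of affine maps $M:\mathbb C^d\to\mathbb C^{k\times k}$, and let $\Omega\subset\mathbb K^d$ be compact. Suppose that every $M\in\mathcal F$ has the following properties.*

(i) *$\det M\not\equiv0$.*

(ii) *The complex derivative of $(\xi,y)\mapsto M(\xi)y$ is onto whenever $\xi\in\Omega$, $y\ne0$, and $M(\xi)y=0$.*

*Then there is a constant $K$ such that, for every affine $M$ sufficiently close to $\mathcal F$ and every $\epsilon>0$,*

$$\operatorname{meas}\Big\{\xi\in\Omega:\min_{\|y\|=1}\|M(\xi)y\|\le\epsilon\Big\}\le K\epsilon^\beta.$$

*Proof.* It suffices to consider small $\epsilon$. Let $\xi\in\Omega$, $\|y\|=1$, and $\|M(\xi)y\|\le\epsilon$. By (ii) and compactness, the derivative at $(\xi,y)$ has a right inverse $J$ whose norm is bounded uniformly for $M$ near $\mathcal F$.

We use the usual contraction argument for a submersion. At the point $(\xi,y)+Jz$ the map has the value $M(\xi)y+z+H(z)$, where $H$ is homogeneous quadratic with uniformly bounded coefficients. For small $\epsilon$, the map $z\mapsto-M(\xi)y-H(z)$ is a contraction of the ball $\|z\|\le2\epsilon$ into itself. Its fixed point gives $(\xi',y')$ within $K\epsilon$ of $(\xi,y)$, with $M(\xi')y'=0$ and $y'\ne0$. Thus $g=\det M$ has a complex zero within $K\epsilon$ of $\xi$.

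By (i) and compactness, $g$ is a nonzero polynomial, of degree at most $k$. Discard the null set on which $g$, or one of its partial derivatives that is not identically zero, vanishes. Taylor's formula at $\xi$ shows that

$$|\partial^\alpha g(\xi)/g(\xi)|\ge(K\epsilon)^{-|\alpha|}$$

for some multi-index with $1\le|\alpha|\le k$, after $K$ is enlarged. Write this quotient as a product of $|\alpha|$ logarithmic derivatives. We obtain a nonzero polynomial $h$, equal to $g$ or to one of its partial derivatives, and a coordinate $\nu$ such that $|\partial_\nu h(\xi)/h(\xi)|\ge(K\epsilon)^{-1}$.

Fix the other coordinates. Then $\partial_\nu h/h$ is a sum of at most $k$ terms $1/(\xi_\nu-z_j)$. Hence $\xi_\nu$ lies in one of at most $k$ discs of radius $kK\epsilon$. These discs meet $\mathbb K$ in a set of measure $O(\epsilon^\beta)$. Integrating over the other coordinates and summing over the boundedly many pairs $(h,\nu)$ completes the proof. □

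## References

[1] V. M. Adukov, *The uniform convergence of subsequences of the last intermediate row of the Padé table*, J. Approx. Theory, 122 (2003), pp. 160–207.

[2] C. Brezinski, *Généralisations de la transformation de Shanks, de la table de Padé et de l'ε-algorithme*, Calcolo, 12 (1975), pp. 317–360.

[3] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge Univ. Press, Cambridge, 1957.

[4] J.-H. Evertse, *On sums of S-units and linear recurrences*, Compositio Math., 53 (1984), pp. 225–244.

[5] C. Fuchs and S. Heintze, *On the growth of linear recurrences in function fields*, Bull. Aust. Math. Soc., 104 (2021), pp. 11–20; arXiv:2006.11074, Theorem 6.

[6] C. R. Garibotti and F. F. Grinstein, *Recent results relevant to the evaluation of infinite series*, J. Comput. Appl. Math., 9 (1983), pp. 193–200.

[7] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed., Oxford Univ. Press, Oxford, 1979.

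[8] B. P. Pugachev, *Acceleration of the convergence of iterative processes and a method of solving systems of nonlinear equations*, USSR Comput. Math. Math. Phys., 17 (1978), pp. 199–207.

[9] A. Sidi, *Convergence and stability properties of minimal polynomial and reduced rank extrapolation algorithms*, SIAM J. Numer. Anal., 23 (1986), pp. 197–209.

[10] A. Sidi, *Quantitative and constructive aspects of the generalized Koenig's and de Montessus's theorems for Padé approximants*, J. Comput. Appl. Math., 29 (1990), pp. 257–291.

[11] A. Sidi, *Convergence of intermediate rows of minimal polynomial and reduced rank extrapolation tables*, Numer. Algorithms, 6 (1994), pp. 229–244.

[12] A. Sidi, *Extension and completion of Wynn's theory on convergence of columns of the epsilon table*, J. Approx. Theory, 86 (1996), pp. 21–40.

[13] A. Sidi, *Acceleration of convergence of general linear sequences by the Shanks transformation*, Numer. Math., 119 (2011), pp. 725–764.

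[14] A. Sidi, *Vector Extrapolation Methods with Applications*, SIAM, Philadelphia, 2017.

[15] A. Sidi and J. Bridger, *Convergence and stability analyses for some vector extrapolation methods in the presence of defective iteration matrices*, J. Comput. Appl. Math., 22 (1988), pp. 35–61.

[16] A. Sidi, W. F. Ford and D. A. Smith, *Acceleration of convergence of vector sequences*, SIAM J. Numer. Anal., 23 (1986), pp. 178–196.
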